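# On the number of observable components of the regional gradient in time fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent components of the initial gradient in a subregion can be recovered, at noise level $\varepsilon$, from $p$ sensors that observe a Riemann–Liouville diffusion of order $\alpha\in(0,1]$ from outside that subregion. On every rectangle the number is asymptotic to
$$\frac{2p}{\pi^2(2-\alpha)}\,\log\frac1\varepsilon\,\log\log\frac1\varepsilon .$$
This holds for one arbitrary interior sensor and for any $p$ distinct pointwise sensors. The leading term does not depend on the subregion, the observation time, or the position and shape of the sensors. For almost every box of dimension $n\ge3$, the corresponding constant increases with $\alpha$ up to $\alpha=2/n$ and then stays equal to $2p/\pi^2$. The upper bound is proved on all bounded domains. Zone, pointwise and filament sensors on the square are treated as applications.

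## 1 Introduction

Random walks with heavy-tailed waiting times lead to diffusion equations with a time derivative of fractional order (Metzler and Klafter, 2000). Such a process is usually watched through a few sensors (El Jai and Pritchard, 1988), and often only a subregion $\omega$ is of interest. Ge, Chen and Kou (2016) introduced regional gradient observability for the Riemann–Liouville model. Using the Hilbert uniqueness method, they reduced the reconstruction of the initial gradient in $\omega$, with zero residual gradient, to the inversion of a Gramian $\Lambda$.

Their notion of a strategic sensor concerns the kernel of $\Lambda$. With noisy data, however, only eigenvectors whose eigenvalues lie above the noise are usable. We therefore ask: *how large is the number $N(\varepsilon)$ of eigenvalues of $\Lambda$ above $\varepsilon^2$, and which features of the experiment determine it?* For boxes and the sensors described in the abstract, Theorem 12 gives
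$$N(\varepsilon)\sim \frac{2p}{\pi^2}\,\min\Big\{1,\frac{2-2/d}{2-\alpha}\Big\}\,\log\frac1\varepsilon\,\log\log\frac1\varepsilon .\tag{1}$$
Here $d=2$ for rectangles and for cubes of any dimension $n\geq 2$, while $d=n$ for almost every $n$-dimensional box.

The closest earlier results concern analytic semigroups with finitely many outputs, which corresponds to $\alpha=1$. Grubišić and Kressner (2014), Opmeer (2015) and, for a finite horizon, Stillfjord (2018) bound the $j$th eigenvalue of the Gramian by $Ce^{-c\sqrt j}$. This means $N(\varepsilon)=O(\log^2(1/\varepsilon))$. Opmeer (2020) obtains decay exponential in a root of $j$ under Gevrey assumptions.

For fractional equations, Jin and Rundell (2015) used formal analysis and computed singular values to show that lowering $\alpha$ may either help or hurt an inverse problem. Zguaid, El Alaoui and Torres (2023, 2026) studied numerically how regional reconstructions depend on the sensor location, and noted the lack of a theory. We know of no earlier asymptotic formula for the regional count, even for the heat equation.

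Several of our tools are borrowed. Sinc approximation underlies the bounds of Opmeer (2015) and Stillfjord (2018). We use its Gaussian variant (Schmeisser and Stenger, 2007), and rates $e^{-cj/\log j}$ are familiar in that theory (Sugihara, 2003). Counting eigenvalues by an area in phase space is in the spirit of Widom (1964). Lemma 8 uses classical Weyl sum estimates (compare Bourgain, 1993) and an average over the shape of the domain, as in Sarnak (1997). The main work is the lower bound, where a discrete spectrum, seen through a given sensor and a small subregion, must be shown to lose nothing at leading order.

Section 2 sets up the problem, and Section 3 proves the upper bound. Section 4 establishes a spectral property of sensors, from which Section 5 derives the lower bound. Section 6 contains the applications.

## 2 Problem formulation and preliminaries

In this section we define the counting function and collect the results quoted later.

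### 2.1 Problem formulation

Let $\Omega\subset\mathbf R^n$ be bounded and open, $b>0$ and $0<\alpha\le1$. Consider
$${}_0D_t^\alpha y=\Delta y\ \text{ in }\Omega\times(0,b],\qquad y=0\ \text{ on }\partial\Omega\times(0,b],\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}y=y_0,$$
where ${}_0D_t^\alpha$ and ${}_0I_t^{\alpha}$ are the Riemann–Liouville derivative and integral.

A *sensor* is a finite real Borel measure $f_i$ on $\Omega$, with output $z_i(t)=\int y(x,t)\,df_i(x)$. This covers zone, pointwise and filament sensors. There are $p$ sensors, and we always assume the following.

**(A)** The set $\omega\subset\Omega$ is nonempty, open, and at positive distance from the supports of $f_1,\dots,f_p$.

Let $\xi_k$ be a real orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\xi_k=\lambda_k\xi_k$. Put $\mathbf c_k=(\int\xi_k\,df_i)_{i\le p}\in\mathbf R^p$, and write $E=E_{\alpha,\alpha}$ for the Mittag-Leffler function. For $g\in C_c^\infty(\omega)^n$, the output of $y_0=\nabla^*g=-\operatorname{div}g$ is
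$$(Tg)(t)=\sum_k t^{\alpha-1}E(-\lambda_kt^\alpha)\,y_k\,\mathbf c_k,\qquad y_k=(g,\nabla\xi_k).\tag{2}$$
The $y_k$ decrease faster than any power of $\lambda_k$, which justifies the termwise operations below. In the notation of Ge, Chen and Kou (2016), $T=K\nabla^*p_\omega^*$ and $\Lambda=T^*T$.

The standard bounds $\lambda_k\ge ck^{2/n}$ and $\|\xi_k\|_\infty\le C\lambda_k^{n/4}$, together with $|y_k|\le\lambda_k^{1/2}\|g\|$, give
$$|\mathbf c_k|\le C\lambda_k^{n/4},\qquad \sum_k|y_k|\,|\mathbf c_k|\,\lambda_k^{-n-1}\le C\|g\|.\tag{3}$$
Unmarked norms are $L^2$ norms. The positive constants $c,C$ may change from line to line, but never depend on $g$ or $\varepsilon$.

### 2.2 Definitions and known results

Section 3 shows that $T$ extends to a compact operator from $L^2(\omega)^n$ to $L^2(0,b;\mathbf R^p)$. Since $T$ annihilates divergence-free fields, we also consider its restriction $T_0$ to the closure of $\{\nabla\tilde g:\tilde g\in C_c^\infty(\omega)\}$.

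**Definition 1.** $N(\varepsilon)$ and $N_0(\varepsilon)$ are the numbers of singular values of $T$ and $T_0$ that exceed $\varepsilon$.

Thus $N(\varepsilon)$ is the largest dimension of a space on which $\|Tg\|>\varepsilon\|g\|$ for $g\neq0$, and $N_0\le N$. Neither number changes under complexification. We write
$$L=\log\frac1\varepsilon,\qquad \theta=\pi-\frac{\alpha\pi}2,\qquad \kappa(\alpha,d)=\frac{2-\max\{\alpha,2/d\}}{\pi\theta},$$
so that the right side of (1) is $p\,\kappa(\alpha,d)\,L\log L$.

We use the bound $E(-\tau)=O(\tau^{-2})$ as $\tau\to\infty$ and the following transforms (Kilbas, Srivastava and Trujillo, 2006, Chapter 1):
$$\int_0^\infty e^{-st}t^{\alpha-1}E(-\lambda t^\alpha)\,dt=\frac1{s^\alpha+\lambda}\qquad(\operatorname{Re}s\ge0,\ \lambda>0),\tag{4}$$
$$\int_0^\infty\tau^{s-1}E(-\tau)\,d\tau=\frac1{\Phi(s)},\qquad \Phi(s)=\frac{\sin\pi s}{\pi}\,\Gamma(\alpha-\alpha s).\tag{5}$$
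By analytic continuation, (5) holds for $0<\operatorname{Re}s<2$. The function $\Phi$ is holomorphic for $\operatorname{Re}s<2$.

**Lemma 2** (Jerison and Lebeau, 1999). *Let $\Omega$ be a box and $U\subset\Omega$ a ball. Every linear combination $W$ of eigenfunctions with $\lambda_k\le\mu$ satisfies $\|W\|\le Ce^{C\sqrt\mu}\|W\|_{L^2(U)}$.*

This is their spectral inequality on the flat torus obtained from $\Omega$ by odd reflection.

**Lemma 3.** *Let $F$ be entire with $F(0)=1$.*

(a) (Levin, 1980, Chapter I, Theorem 11.) *Let $0<\tau<1$, and suppose $|F|\le e^M$ on $|u|\le2e\eta$. Then $\log|F(u)|\ge-(2+\log\frac{3e}{2\tau})M$ on $|u|\le\eta$, outside discs whose radii sum to at most $4\tau\eta$.*

(b) (Jensen's formula and Titchmarsh, 1986, §3.9, Lemma α.) *Suppose $|F|\le e^M$ on $|u|\le1$, with $M>1$. Then $F$ has $O(M)$ zeros $\zeta_j$ in $|u|\le\frac12$, and $F'/F=\sum_j(u-\zeta_j)^{-1}+O(M)$ on $|u|\le\frac14$.*

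## 3 An upper bound for arbitrary sensors

Here $\Omega$ is any bounded open set. We approximate the outputs once in time and once in frequency. The two approximations give the two terms of the minimum in (1).

**Lemma 4.** *Let $g\in C_c^\infty(\omega)^n$ with $\|g\|\le1$, and put $R(\lambda)=\sum_ky_k\mathbf c_k/(\lambda+\lambda_k)$. For each $\eta>0$,*
$$|R(\lambda)|\le Ce^{-c|\lambda|^{1/2}}\qquad(|\arg\lambda|\le\pi-\eta).$$

**Proof.** For $|\arg t|\le(\pi-\eta)/2$, let
$$H(t)=\sum_ky_k\mathbf c_ke^{-\lambda_kt}=(\pi t)^{-1/2}\int_0^\infty e^{-r^2/4t}\sum_ky_k\mathbf c_k\cos(r\sqrt{\lambda_k})\,dr .$$
The last sum is the output of a solution of the Dirichlet wave equation with data in $\omega$. By (A) and finite propagation speed, it vanishes on an interval $[0,r_0]$ independent of $g$. We may therefore insert in the integral a smooth factor equal to $0$ on $[0,r_0/2]$ and to $1$ on $[r_0,\infty)$.

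Integrating each term by parts $2n+2$ times and using (3), we get $|H(t)|\le Ce^{-c/|t|}$ for $|t|\le1$. For $|t|\ge1$, (3) directly gives $|H(t)|\le Ce^{-c|t|}$.

Now $R(\lambda)=\int e^{-\lambda t}H(t)\,dt$ along the ray $\arg t=-\frac12\arg\lambda$. Hence
$$|R(\lambda)|\le C\int_0^\infty e^{-c(|\lambda|r+1/r+r)}\,dr\le Ce^{-2c|\lambda|^{1/2}}.\qquad\square$$

Let $z=Tg$, considered for all $t>0$. By (4), its Laplace transform is $R(s^\alpha)$. Thus, for $s_0\ge0$,
$$z(t)=\frac1{2\pi}\int_{\mathbf R} e^{(s_0+i\rho)t}R\big((s_0+i\rho)^\alpha\big)\,d\rho,\qquad \|z\|^2_{L^2(0,\infty)}=\frac1{2\pi}\int_{\mathbf R}|R((i\rho)^\alpha)|^2d\rho.\tag{6}$$
In particular, Lemma 4 gives
$$\|Tg\|_{H^m(0,\infty)}\le C_m\|g\|\qquad(m=0,1,2,\dots).\tag{7}$$

Both the upper and the lower bound use the function
$$\psi(u)=\frac{\sin(\pi u/h)}{\pi u/h}\,e^{-Bu^2}\qquad(h,B>0).\tag{8}$$

**Lemma 5.** *Fix $0\le\theta_0<\theta_1$ and $\eta>0$. For each interval $I$ and each $L\ge1$ there is a space of functions, of dimension at most*
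$$\frac{(1+\eta)\,|I|\,L}{\pi(\theta_1-\theta_0)}+CL,$$
*with the following property. Every $F$ that is holomorphic and bounded by $1$ on $|\operatorname{Im}u|\le\theta_1$ is within $Ce^{-L}$ of this space, uniformly for $\operatorname{Re}u\in I$ and $|\operatorname{Im}u|\le\theta_0$. The constant $C$ is independent of $I$ and $L$.*

**Proof.** Take $\pi/h=(1+\eta)L/(\theta_1-\theta_0)$ and $B=\eta L/(4\theta_1^2)$. Consider a rectangle with horizontal sides on $\operatorname{Im}\zeta=\pm\theta_1$. Let its vertical sides pass through points of $h(\mathbf Z+\frac12)$ on either side of $I$, at distance between $D$ and $D+h$ from $I$. The residue theorem gives
$$F(u)-\sum_mF(mh)\psi(u-mh)=\frac{\sin(\pi u/h)}{2\pi i}\oint\frac{F(\zeta)e^{-B(\zeta-u)^2}}{(\zeta-u)\sin(\pi\zeta/h)}\,d\zeta,$$
where the sum runs over the nodes $mh$ inside the rectangle.

The horizontal sides contribute at most $C\exp(-\pi(\theta_1-\theta_0)/h+4B\theta_1^2)=Ce^{-L}$. The vertical sides contribute at most $C\exp(\pi\theta_0/h+4B\theta_1^2-BD^2)$, which is at most $Ce^{-L}$ if the constant $D$ is large. Counting the nodes finishes the proof. $\square$

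**Theorem 6.** *Let $d\ge1$. Suppose that the number of distinct values $\lambda_k\le\mu$ with $\mathbf c_k\ne0$ is $O(\mu^{d/2})$, as is always the case for $d=n$. Then*
$$N(\varepsilon)\le\big(p\,\kappa(\alpha,d)+o(1)\big)L\log L\qquad(\varepsilon\to0).$$
*If $d=1$, then $N(\varepsilon)=O(L)$.*

**Proof.** If all outputs with $\|g\|\le1$ lie within $Ce^{-L}$ of one space of dimension $m$, then $N(Ce^{-L})\le m$. The factor $C$ does not affect the assertions, and by density it suffices to consider $g\in C_c^\infty(\omega)^n$.

*(a) Approximation in time.* Formula (6) with $s_0=0$ gives
$$z(e^{u/\alpha})=\frac{e^{-u/\alpha}}{2\pi}\int_{\mathbf R} e^{i\rho}R\big((i\rho)^\alpha e^{-u}\big)\,d\rho .$$
By Lemma 4, the right side is holomorphic and uniformly bounded on each strip $|\operatorname{Im}u|\le\theta_1<\theta$.

Next take $s_0=(C_1L)^{2/\alpha}$ in (6), with $C_1$ large. Then
$$|z(t)|\le C\exp(s_0t-cs_0^{\alpha/2})\le Ce^{-L}\qquad\text{for }t\le t_0:=L/s_0.$$
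On $(0,t_0)$ we approximate $z$ by zero. On $[t_0,b]$ we apply Lemma 5 to each component, with $\theta_0=0$ and $I=[\alpha\log t_0,\alpha\log b]$. Here $|I|=(2-\alpha)\log L+O(1)$. Letting $\theta_1\to\theta$ and $\eta\to0$, we obtain
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{L\log L}\le p\,\frac{2-\alpha}{\pi\theta}.$$

*(b) Approximation in frequency.* By (6), it is enough to approximate $R(\lambda)$ on the rays $\lambda=(i\rho)^\alpha$ in $L^2(d\rho)$. Put $\mu=L^{2/d}$ and split the rays into three parts.

On $|\lambda|\ge C_1L^2$, the norm of $R$ is at most $Ce^{-L}$ if $C_1$ is large. The other two parts have $\rho$-measure at most $L^C$.

On $\mu/2\le|\lambda|\le C_1L^2$, apply Lemma 5 to $R(e^u)$ with $\theta_0=\alpha\pi/2$ and $\theta_1<\pi$, and with $L+C\log L$ in place of $L$. The interval has length $(2-2/d)\log L+O(1)$.

On $|\lambda|\le\mu/2$, the terms of $R$ with $\lambda_k\le\mu$ lie in a space of dimension $O(\mu^{d/2})=O(L)$. In each remaining term, replace $(\lambda+\lambda_k)^{-1}$ by its Taylor polynomial in $\lambda$ of degree less than $m=\lceil2L\rceil$. The remainder is at most $C2^{-m}(\mu/\lambda_k)^{n+1}$. By (3), the total error in $L^2(d\rho)$ is at most $L^C2^{-m}\le Ce^{-L}$.

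Adding the dimensions gives $N(\varepsilon)=O(L)$ if $d=1$. In general, letting $\theta_1\to\pi$ and $\eta\to0$ gives
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{L\log L}\le p\,\frac{2-2/d}{\pi\theta}.$$
The smaller of the two bounds is $p\,\kappa(\alpha,d)$. $\square$

## 4 Spectrally rich sensors

A strategic sensor has to see every state of a given class, however faintly. For the lower bound we need a different property: the sensors must see many closely spaced eigenvalues, and not too faintly.

**Definition 7.** For $\nu>0$, let $X_\nu$ be the set of $u\in\mathbf R$ for which there are weights $w_k\in[0,1]$ and a number $m\ge\exp(-e^{u/2})$ such that
$$w_k=0\ \text{ unless }\ |\log\lambda_k-u|\le e^{-\nu u},\qquad mI_p\le\sum_kw_k\mathbf c_k\mathbf c_k^{\mathsf T}\le2mI_p .$$
The sensors are *$d$-rich* if for each $\nu\in(0,d/2)$ there is $C_0>0$ with the following property. For every sufficiently small $\eta>0$ and all $u_0\ge u(\eta)$, the set $X_\nu\cap[u_0-\eta,u_0+\eta]$ contains a set of measure at least $\eta^{C_0}$.

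From now on $\Omega=\prod_{l=1}^n(0,a_l)$ with $n\ge2$. The eigenfunctions are indexed by $k\in\mathbf N^n$:
$$\xi_k(x)=\prod_l\sqrt{2/a_l}\,\sin(\pi k_lx_l/a_l),\qquad \lambda_k=Q(k)=\sum_l\gamma_lk_l^2,\qquad\gamma_l=\pi^2/a_l^2 .$$
We say that the box has *type $d$* in the following cases:

- $d=2$, and either $n=2$ or all ratios $a_l^2/a_1^2$ are rational;
- $d=n\ge3$, and $(a_1,\dots,a_n)$ lies outside the Lebesgue null set constructed in the next proof. This null set depends only on $n$.

In each case there are $O(\mu^{d/2})$ distinct eigenvalues below $\mu$.

Fix $\varphi_0\in C_c^\infty(1,4)$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $[2,3]$. Put $\varphi(x)=\prod_l\varphi_0(x_l)$ and $x^*=(\frac52,\dots,\frac52)$. The image of $\varphi\,dx$ under $Q$ has a smooth, compactly supported density $P$, and $P(Q(x^*))>0$. Fix also $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\int\chi=1$, and put $\chi_r=r^{-1}\chi(\cdot/r)$.

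**Lemma 8.** *Let the box have type $d$. Let $0<\nu'<d$, $\vartheta\in\mathbf R^n$ and $r=K^{-\nu'}$. As $K\to\infty$, the function*
$$P_{K,\vartheta}(x)=K^{-n}\sum_k\varphi(k/K)\,e^{ik\cdot\vartheta}\chi_r(x-\lambda_k/K^2)$$
*converges in $L^2(\mathbf R)$ to $P$ if $\vartheta\in2\pi\mathbf Z^n$, and to $0$ otherwise.*

**Proof.** The Fourier transform of $P_{K,\vartheta}$ is $\hat\chi(rt)\prod_lS_l(t)$, where
$$S_l(t)=K^{-1}\sum_{j\in\mathbf Z}\varphi_0(j/K)\exp(ij\vartheta_l-it\gamma_lj^2/K^2).$$
These sums are uniformly bounded. For fixed $t$, the sum $S_l(t)$ tends to $\int\varphi_0(x)e^{-it\gamma_lx^2}dx$ if $\vartheta_l\in2\pi\mathbf Z$. Otherwise it tends to $0$, by summation by parts.

Choose $\nu''$ with $\max\{\nu',\frac32\}<\nu''<d$. The range $|t|>K^{\nu''}$ is negligible because $\hat\chi$ decreases rapidly. By Plancherel's theorem it remains to prove
$$\lim_{A\to\infty}\limsup_{K\to\infty}\int_{A<|t|<K^{\nu''}}\prod_l|S_l(t)|^2\,dt=0.\tag{9}$$

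Let $\langle x\rangle$ be the distance from $x$ to $\mathbf Z$. Expand $|S_l|^2$, group the terms by the difference $j$ of the two indices, and sum by parts twice. This gives, uniformly in $\vartheta$,
$$|S_l(t)|^2\le CD_K\Big(\frac{\gamma_lt}{\pi K^2}\Big),\qquad D_K(x)=\frac1K\sum_{|j|\le3K}(1+K\langle jx\rangle)^{-2}.$$

By Dirichlet's theorem, $x=m/q+x'$ with $\gcd(m,q)=1$, $1\le q\le6K$ and $|x'|\le1/(6Kq)$. If $q\nmid j$, then $\langle jx\rangle\ge\frac12\langle jm/q\rangle$, and these terms of the sum add up to $O(q/K)=O(1)$. If $q\mid j$, then $\langle jx\rangle=|jx'|$, and these terms add up to $O(\min\{K/q,1/(Kq|x'|)\})$. The last minimum is at least $\frac16$, so
$$D_K(x)\le\frac Cq\min\Big\{1,\frac1{K^2|x'|}\Big\}.$$

Consequently the fraction $0/1$ contributes $O(1/A)$ to $\int_{A<|t|<t_1}|S_l|^4dt$, and any other fraction contributes $O(q^{-2})$. For each $q$, at most $Cqt_1/K^2$ nonzero numerators occur, since $|m|/q\le2|x|$ when $m\ne0$. Apply the Cauchy–Schwarz inequality to $|S_1S_2|^2$ and bound the other factors by constants. We obtain
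$$\int_{A<|t|<t_1}\prod_l|S_l|^2\,dt\le\frac CA+\frac{Ct_1\log K}{K^2}.\tag{10}$$
For $d=2$, the choice $t_1=K^{\nu''}$ proves (9).

For $d=n\ge3$, use (10) with $t_1=K^{3/2}$. Since $D_K\le8D_{K_1}$ for $K\le K_1\le2K$, it then suffices to show that
$$Y_K(\gamma)=K^2\int_{cK^{-1/2}}^{CK^{\nu''-2}}\prod_lD_K(\gamma_lx)\,dx$$
tends to zero along the powers of $2$.

If $\gamma_l$ runs over a bounded interval and $x\ge cK^{-1/2}$, then
$$\int D_K(\gamma_lx)\,d\gamma_l\le\frac CK+\frac C{K^2}\sum_{1\le j\le3K}\Big(1+\frac1{jx}\Big)\le\frac CK .$$
So the integral of $Y_K$ over any bounded cube of parameters is $O(K^{\nu''-n})$. This is summable over the powers of $2$, and hence $Y_K(\gamma)\to0$ for almost every $\gamma$. Taking a sequence $\nu''\uparrow n$ gives one null set that serves for all $\nu'$ and $\vartheta$. $\square$

The next lemma shows that no interior sensor can be very small on almost all modes in a range of frequencies.

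**Lemma 9.** *Let $0<\tau<\pi$. There is $c_0\in(0,\frac12)$ such that the following holds for all sufficiently large $A$. If $\Psi$ is entire, $|\Psi(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$, and $|\Psi(x_0)|\ge e^{-c_0A}$ for some real $x_0$, then at least $c_0A$ integers $j\in[x_0-A,x_0+A]$ satisfy $|\Psi(j)|\ge e^{-A}$.*

**Proof.** Suppose that the set $Z$ of these integers has $J<c_0A$ elements. Bernstein's inequality gives $|\Psi'|\le\pi$ on $\mathbf R$. Hence there is a real $x_1$ with
$$|x_1-x_0|\le1,\qquad\langle x_1\rangle\ge e^{-c_0A}/(2\pi),\qquad|\Psi(x_1)|\ge e^{-c_0A}/2.$$
Put $a=\pi-\tau$ and $M=\lfloor aA/(2e)\rfloor$, and define
$$\Pi(\zeta)=\prod_{m\in Z}\frac{\zeta-m}{x_1-m},\qquad H(\zeta)=\Psi(\zeta)\,\Pi(\zeta)\Big(\frac{\sin(a(\zeta-x_1)/M)}{a(\zeta-x_1)/M}\Big)^M .$$
For small $c_0$ and large $A$ we have $M\ge J+2$. Then $H$ belongs to $L^2(\mathbf R)$ and has exponential type at most $\pi$. The sampling theorem gives
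$$|\Psi(x_1)|=|H(x_1)|\le\sum_{j\in\mathbf Z}|H(j)|.$$

Let $s_j=\max\{1,2|j-x_1|/A\}$. For $m\in Z$ we have $|j-m|\le3s_jA$. The $i$th nearest integer to $x_1$ is at distance at least $(i-1)/2$ from it. Therefore, if $J\geq1$,
$$|\Pi(j)|\le2\pi e^{c_0A}\frac{(6s_jA)^J}{(J-1)!}\le s_j^Je^{c_1A},\qquad c_1=O\big(c_0\log(1/c_0)\big).$$
The final bound also holds if $J=0$.

For $|j-x_0|\le A$ we get $|H(j)|\le3^Je^{(c_1-1)A}$, because $H$ vanishes on $Z$. For the other $j$, the last factor of $H$ is at most $(es_j)^{-M}$ in modulus, so $|H(j)|\le e^{c_1A-M}s_j^{-2}$. Altogether,
$$\tfrac12e^{-c_0A}\le CA\,e^{c_1A}\big(3^{c_0A}e^{-A}+e^{-M}\big).$$
This is false if $c_0$ is small and $A$ is large. $\square$

**Theorem 10.** *On a box of type $d$, the sensors are $d$-rich in each of the following cases:*

(i) *$p=1$, and $f_1\ne0$ has compact support in $\Omega$;*

(ii) *$f_i=\delta_{\sigma_i}$, where $\sigma_1,\dots,\sigma_p$ are distinct points of $\Omega$.*

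**Proof.** Given $\nu<d/2$, choose $\nu'\in(2\nu,d)$. Define $K$ by $K^2Q(x^*)=e^{u_0}$, put $r=K^{-\nu'}$, and substitute $u=\log(K^2x)$. The window $|u-u_0|\le\eta$ becomes a fixed interval about $Q(x^*)$, on which $du$ and $dx$ are comparable. In this interval, and for large $K$, the condition $|x-\lambda_k/K^2|\le r$ implies $|\log\lambda_k-u|\le e^{-\nu u}$.

*(i) One arbitrary sensor.* Replace $k$ by $\zeta\in\mathbf C^n$ in the formula for $\xi_k$, and let $\hat f(\zeta)=\int\xi_\zeta\,df_1$. This entire function is not identically zero. By the support assumption,
$$|\hat f(\zeta)|\le C_2\exp\Big(\tau\sum_l|\operatorname{Im}\zeta_l|\Big)\qquad\text{for some }\tau<\pi.$$

Choose a real $x'$ with $|x'-x^*|_\infty\le\eta/8$ and $\hat f(x')\neq0$. The function $s\mapsto\hat f(sx')$ has exponential type and is bounded on $\mathbf R$. Hence $\log|\hat f(sx')|$ is integrable against $(1+s^2)^{-1}ds$ (Levin, 1980, Chapter V), and its integral over $[K,(1+\eta/24)K]$ is $o(K^2)$. So there is a real point $\zeta$ with
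$$|\zeta/K-x^*|_\infty\le\eta/4,\qquad|\hat f(\zeta)|\ge e^{-o(K)}.$$

Starting from $\zeta$, apply Lemma 9 to $\hat f/C_2$ in the variables $\zeta_1,\dots,\zeta_n$ in turn. At step $l$ take $A=A_l=c_0^{\,n-l}\eta K/4$. Since $A_l=c_0A_{l+1}$, each point produced at one step satisfies the hypothesis of the next. We obtain a set $\mathcal K$ of at least $c(\eta K)^n$ indices, with $c$ independent of $\eta$, such that
$$|k/K-x^*|_\infty\le\eta/2,\qquad|\mathbf c_k|\ge e^{-\eta K}\qquad(k\in\mathcal K).$$

The function $K^{-n}\sum_{k\in\mathcal K}\chi_r(x-\lambda_k/K^2)$ is supported in the window and has integral at least $c\eta^n$. It is at most $P_{K,0}$, whose $L^2$ norm is bounded by Lemma 8. By the Cauchy–Schwarz inequality, it is positive on a set of measure at least $c\eta^{2n}$.

At a point of this set, give weight $1$ to one contributing index $k$ and weight $0$ to all others. Then $m=|\mathbf c_k|^2\ge e^{-2\eta K}\ge\exp(-e^{u/2})$ for small $\eta$. Definition 7 holds with $C_0=2n+1$.

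*(ii) Pointwise sensors.* We have
$$\xi_k(\sigma_i)\xi_k(\sigma_j)=\prod_l\frac1{a_l}\Big[\cos\frac{\pi k_l(\sigma_{il}-\sigma_{jl})}{a_l}-\cos\frac{\pi k_l(\sigma_{il}+\sigma_{jl})}{a_l}\Big].$$
The points are distinct and interior. So this product equals $\delta_{ij}/|\Omega|$ plus a finite combination of exponentials $e^{ik\cdot\vartheta}$ with $\vartheta\notin2\pi\mathbf Z^n$.

Take $w_k=\varphi(k/K)\,\chi((x-\lambda_k/K^2)/r)$. By Lemma 8,
$$(rK^n)^{-1}\sum_kw_k\mathbf c_k\mathbf c_k^{\mathsf T}\longrightarrow\frac{P(x)}{|\Omega|}I_p\quad\text{in }L^2(dx).$$
For small $\eta$, the density $P$ is bounded below on the window. Outside a set of measure $o(1)$, the matrix inequality of Definition 7 therefore holds with $m=\frac34rK^nP(x)/|\Omega|\ge1$. We may take $C_0=1$. $\square$

## 5 An approach for the lower bound

We now construct a large space of test functions on which $T_0^*$ is bounded below. We first prescribe a spectral multiplier and then find a test function that produces it.

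**Proposition 11.** *If $\Omega$ is a box and the sensors are $d$-rich with $d>1$, then*
$$N_0(\varepsilon)\ge\big(p\,\kappa(\alpha,d)-o(1)\big)L\log L.$$

**Proof.** Let $\beta=\max\{\alpha,2/d\}$ and fix a small $\delta>0$. Put
$$\ell=\log L,\qquad h=\frac{\pi\theta}{(1-\delta)L},\qquad B=\frac L\ell,\qquad I=[(\beta+3\delta)\ell,\,(2-3\delta)\ell].$$
With $\psi$ as in (8), consider the functions
$$F(u)=\sum_{jh\in I}\mathbf a_j\,\psi(u-jh),\qquad\mathbf a_j\in\mathbf R^p.$$
Since $F(jh)=\mathbf a_j$, they form a space of dimension
$$p\,\frac{(1-\delta)(2-\beta-6\delta)}{\pi\theta}\,L\ell+O(1).\tag{11}$$

Normalize $F$ by $\max_j|\mathbf a_j|=1$. All estimates below hold for large $L$, uniformly in $F$. There are at most $L^2$ nodes, so
$$|F(u)|\le L^2\exp\big(CL|\operatorname{Im}u|-B\operatorname{dist}(\operatorname{Re}u,I)^2\big)\qquad(|\operatorname{Im}u|\le1).\tag{12}$$

*Step 1. A test function with multiplier $F$.* Let $\tilde F(s)=\int_{\mathbf R}F(u)e^{su}du$. The first factor of $\psi$ is the mean of $e^{i\zeta u}$ over $|\zeta|\le\pi/h$. A Gaussian integration therefore gives
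$$|\tilde F(\sigma+i\rho)|\le L^2\,\max_{u\in I}e^{\sigma u}\,\exp\frac{\sigma^2-(|\rho|-\pi/h)_+^2}{4B}.\tag{13}$$
Define the $\mathbf R^p$-valued functions
$$V(\tau)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\tilde F(s)\Phi(s)\tau^{s-1}ds,\qquad v(t)=\alpha V(t^\alpha).$$
Stirling's formula gives $|\Phi(1+i\rho)|\le Ce^{\theta|\rho|}$. By (13),
$$\sup|v|\le L^C\exp(\theta\pi/h+\theta^2B)=e^{(1-\delta)L+o(L)}.\tag{14}$$
Since $E(-\tau)$ is integrable, Fubini's theorem, (5) and Fourier inversion give
$$\int_0^\infty t^{\alpha-1}E(-\lambda t^\alpha)v(t)\,dt=\int_0^\infty E(-\lambda\tau)V(\tau)\,d\tau=F(\log\lambda).\tag{15}$$

We next show that $v$ is negligible after time $b$. Move the contour to $\operatorname{Re}s=1-M$ with $M=\delta L$, as the Gaussian decay in (13) permits. On that line,
$$|\Phi(s)|\le e^{\pi|\rho|}\Gamma(\alpha M)\le e^{\pi|\rho|}L^{\alpha M},\qquad\max_{u\in I}e^{\sigma u}\le L^{2-(\alpha+3\delta)M},\qquad e^{\sigma^2/4B}\le L^{\delta M/4}.$$
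The middle bound is where $\beta\ge\alpha$ is used. It follows that $|V(\tau)|\le e^{CL}L^{-2\delta M}\tau^{-M}$, and so
$$\|v\|_{L^2(b,\infty)}\le L^{-\delta^2L}.\tag{16}$$

*Step 2. The sensors see $F$.* Put $\mu=L^{2-2\delta}$ and
$$W=\sum_{\lambda_k\le\mu}\lambda_k\big(\mathbf c_k\cdot F(\log\lambda_k)\big)\xi_k.$$
We claim that
$$\|W\|\ge e^{-\delta L/4}.\tag{17}$$

Since $\beta\ge2/d$, we can fix $\nu<d/2$ with $\nu(\beta+2\delta)>1$. Put $r=L^{-\nu(\beta+2\delta)}$, so that $rL\ell^2\to0$. Let $C_0$ be the constant of Definition 7.

Choose a node $u_0\in I$ with $|F(u_0)|=1$. Then choose an orthonormal basis of $\mathbf R^p$ in which all coordinates $F_i(u_0)$ equal $p^{-1/2}$. We remove two small sets from $[u_0-\eta,u_0+\eta]$, where $\eta\le\frac1{16}$.

First, apply Lemma 3(a) to $F_1(u_0+\cdot)/F_1(u_0)$ with $\tau=\eta^{C_0}$. By (12) we may take $M=C\eta L$ there. Outside a set of measure at most $8\eta^{C_0+1}\le\frac12\eta^{C_0}$, we obtain
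$$|F(u)|\ge p^{-1/2}\exp\big(-CL\,\eta\log(1/\eta)\big)\ge e^{-\delta L/8},\tag{18}$$
provided $\eta$ is fixed small enough in terms of $\delta$ and $C_0$.

Second, apply Lemma 3(b) to each $F_i(u_0+\cdot)/F_i(u_0)$. Let $\zeta_j$ be the $O(L)$ zeros of all the $F_i$ within distance $\frac12$ of $u_0$. The real points within $2r$ of some $\zeta_j$ have measure $O(Lr)=o(1)$. The function
$$U(u)=\sum_j(|u-\zeta_j|+r)^{-1}$$
has integral $O(L\ell)$ over our interval. Hence $U\le L\ell^2$ outside a set of measure $o(1)$.

For each remaining $u$ and all $|u'-u|\le r$, we have $|u'-\zeta_j|\ge\frac13(|u-\zeta_j|+r)$. Thus $|F_i'(u')/F_i(u')|\le CL\ell^2$ for every $i$. Integration gives
$$|F(u')-F(u)|\le CrL\ell^2|F(u)|=o(1)|F(u)|\qquad(|u'-u|\le r).\tag{19}$$

By richness, some $u\in X_\nu\cap[u_0-\eta,u_0+\eta]$ satisfies both (18) and (19). Let $w_k$ and $m$ be as in Definition 7. Indices with $w_k\ne0$ satisfy $|\log\lambda_k-u|\le r$ and $1\le\lambda_k\le\mu$. Also $\sum_kw_k|\mathbf c_k|^2\le2pm$. Therefore
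$$\|W\|\ge\Big(\sum_kw_k|\mathbf c_k\cdot F(\log\lambda_k)|^2\Big)^{1/2}\ge\big(\sqrt m-o(1)\sqrt{2pm}\big)|F(u)|.$$
Since $m\ge\exp(-L^{1-\delta})$, (17) follows from (18).

*Step 3. Localization to $\omega$.* Let $W'$ be the sum defining $W$, taken instead over $\lambda_k>\mu$. For these indices, $\operatorname{dist}(\log\lambda_k,I)$ is at least $\delta\ell$ and also at least $\frac\delta2\log\lambda_k$. By (12),
$$|F(\log\lambda_k)|\le L^2\lambda_k^{-\delta^2L/2},$$
and hence $\|W'\|\le e^{-L}$.

Fix $\chi_0\in C_c^\infty(\omega)$ with $\chi_0\ge0$ and $\chi_0=1$ on a ball. Let $\tilde g=\chi_0W$. Lemma 2 and the bound $\|\nabla W\|\le\sqrt\mu\|W\|$ give
$$(\tilde g,W)\ge ce^{-C\sqrt\mu}\|W\|^2,\qquad\|\nabla\tilde g\|\le C\sqrt\mu\,\|W\|.$$
By (2) and (15), since $(\nabla\tilde g,\nabla\xi_k)=\lambda_k(\tilde g,\xi_k)$,
$$\int_0^\infty(T\nabla\tilde g)\cdot v\,dt=(\tilde g,W+W').$$

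Divide by $\|\nabla\tilde g\|$. Bound the term with $W'$ by Poincaré's inequality, and the integral over $(b,\infty)$ by (7) and (16). As $\sqrt\mu=o(L)$, the restriction $v_b$ of $v$ to $(0,b)$ satisfies
$$\|T_0^*v_b\|\ge e^{-o(L)}\|W\|-Ce^{-L}\ge e^{-\delta L/2}.$$

In particular, the linear map $F\mapsto v_b$ is injective. By (14),
$$\|T_0^*v_b\|\ge e^{-(1-\delta/2)L-o(L)}\|v_b\|>\varepsilon\|v_b\|.$$
By the min–max principle, $N_0(\varepsilon)$ is at least the dimension (11). Letting $\delta\to0$ finishes the proof. $\square$

**Theorem 12.** *Let $\Omega$ be a box of type $d$, let $0<\alpha\le1$ and $b>0$, and assume* (A). *Suppose that there is either one nonzero sensor with compact support in $\Omega$ (so $p=1$), or $p$ pointwise sensors at distinct points of $\Omega$. Then, as $\varepsilon\to0$,*
$$N_0(\varepsilon)\sim N(\varepsilon)\sim p\,\kappa(\alpha,d)\,\log\frac1\varepsilon\,\log\log\frac1\varepsilon.$$
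*In particular, the $j$th largest eigenvalue of $\Lambda$ is*
$$\exp\Big(-\frac{2+o(1)}{p\,\kappa(\alpha,d)}\,\frac j{\log j}\Big).$$

**Proof.** Combine Theorem 6, Theorem 10 and Proposition 11 with $N_0\le N$. The last assertion follows by inverting the counting function. $\square$

**Remark 13.** Theorem 12 also holds for the Caputo derivative. The output operator is then $T_C={}_0I_t^{1-\alpha}T$, so $\|T_Cg\|\le C\|Tg\|$.

Conversely, $Z={}_0I_t^\alpha T_Cg$ satisfies $Z'=Tg$ and $\|Z\|\le C\|T_Cg\|$. By (7), also $\|Z\|_{H^m(0,b)}\le C_m\|g\|$. Interpolation gives
$$\|Tg\|\le C_m\|T_Cg\|^{1-1/m}\|g\|^{1/m}\qquad(m\ge2).$$
By the min–max principle, the logarithms of the singular values of $T_C$ and $T$ are asymptotically equal. The same is true of their restrictions to gradients.

## 6 Applications

Let $\Omega=(0,1)^2$, and let $\omega$ satisfy (A). We return to the three kinds of sensor considered by Ge, Chen and Kou (2016).

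**Case 1. Zone sensors.** Let $D\subset\Omega$ be a closed rectangle and let $0\ne f\in L^2(D)$. Their choice $f=\sin(\sqrt2\pi x_1)\sin(\sqrt2\pi x_2)$ is one example. Theorem 12 gives
$$N(\varepsilon)\sim\frac{2}{\pi^2(2-\alpha)}\,L\log L.\tag{20}$$
The constant is the same for every $D$, $f$, $\omega$ and $b$. It increases from $1/\pi^2$ to $2/\pi^2$ as $\alpha$ goes from $0$ to $1$. So on the square, sub-diffusion delivers asymptotically fewer components than normal diffusion, by the factor $1/(2-\alpha)$.

**Case 2. Pointwise sensors.** Any $p$ distinct points give $p$ times the count (20), and no arithmetic condition on their coordinates is needed. For instance, a sensor at $(\frac12,\frac12)$ misses every $\xi_k$ with $k_1$ or $k_2$ even. To leading order it still delivers as many components as a sensor placed anywhere else.

The constant in (20) is unchanged on the cube $(0,1)^3$. On almost every three-dimensional box, however, the constant per sensor is
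$$\frac{8}{3\pi^2(2-\alpha)}\quad\text{for }\alpha\le\tfrac23,\qquad\frac2{\pi^2}\quad\text{for }\alpha\ge\tfrac23 .$$

**Case 3. Filament sensors.** Every nonzero filament sensor with compact support in $\Omega$ obeys (20). The support condition cannot be dropped.

Indeed, the sensor $\delta(x_1-\frac12)\sin(\pi x_2)$ in the example of Ge, Chen and Kou crosses the whole square and sees only modes with $k_2=1$. Theorem 6 applies with $d=1$ and gives $N(\varepsilon)=O(L)$. If an arbitrarily short piece is cut from each end, (20) holds. Shortening this filament therefore multiplies the number of observable components by a factor that tends to infinity as $\varepsilon\to0$.

## 7 Conclusions

For the boxes and sensors of Theorem 12, the number of observable components of the regional gradient is determined to leading order by three quantities: the number of sensors, the fractional order, and the growth exponent $d$ of the distinct eigenvalues. The subregion, the horizon and the sensor geometry enter only the remainder. Since $\log\log(1/\varepsilon)$ grows slowly, that remainder may well matter at practical noise levels, and we have not determined it.

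The upper bound holds on every bounded domain, but we have proved it sharp only on boxes. It remains open which other domains admit $d$-rich sensors, and what the constant is for several zone or filament sensors used together.
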